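# The limit of useful ignorance on Barabási–Albert networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Saray *et al.* reported that selfish drivers on a directed lattice of fast and slow roads benefit from being unsure which road is which, whenever their ignorance $\alpha$ is below $2/3$. They left the case of scale-free networks open. We study unit traffic between two random nodes of a Barabási–Albert network with $N$ nodes, $m\ge2$ two-way roads per new node, and any fixed fraction $0<p<1$ of randomly placed fast roads. For $0<\alpha<2/3$, the price of ignorance is bounded in probability, and it is below one with a probability that does not vanish as $N\to\infty$. For $2/3<\alpha<1$, it diverges, with exact order $(\ln N)^{3-2/\alpha}/\ln\ln N$. On these networks, therefore, the level $2/3$ cannot be raised for any composition. At $\alpha=2/3$ itself we prove only an upper bound.

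## I. Introduction

Selfish drivers overuse roads that are fast but easily congested. In Pigou's example, unit traffic chooses between a slow road with commute time $1$ and a fast road whose commute time equals its current. Informed drivers all take the fast road and spend time $1$. Drivers who give weight $\alpha/2$ to the possibility that each road has the opposite type divide themselves between the two, and the average time falls to $1-\frac\alpha2(1-\frac\alpha2)$.

Saray *et al.* [1] named the ratio of ignorant to informed commute time the *price of ignorance*, $P_I$. On the random directed lattice of Skinner [2], their simulations and scaling arguments indicate that ignorance helps for $\alpha\le2/3$, and often well beyond that level. All routes in this lattice have the same number of roads. Ignorance then acts mainly as an overestimate of congestion, which is known to help in moderation [3,4].

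When routes differ in length, no level of ignorance is safe in general. Put one slow road in parallel with $k$ disjoint chains of $n$ fast roads, where $k\ge n\ge2/\alpha$. Informed drivers use the chains and ignorant drivers use the slow road, so $P_I=k/n$.

Reference [1] asks to what extent $P_I<1$ on Barabási–Albert (BA) networks, and suggests that routing there reduces to a choice among a few paths. Here we ask how much ignorance a BA network tolerates, and what it costs to exceed that amount. For a random origin and destination we find a sharp transition at $\alpha=2/3$, the level at which one empty slow road looks as costly as two empty fast roads. We also find that the traffic spreads over a diverging number of routes.

The closest results on the network itself concern distances. Bollobás and Riordan [5] showed that these are $(1+o(1))\ln N/\ln\ln N$. Related models are treated in Refs. [6,7], and weighted distances for degree exponents below three in Ref. [8]. Leading-order estimates cannot decide our question, because slow roads make up a vanishing fraction of a typical route on both sides of the transition. We instead determine the minimum of the drivers' objective function, including congestion, up to an additive constant.

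## II. Ignorant drivers on a scale-free network

### A. Perceived costs

A *flow* is a probability distribution on self-avoiding paths from an origin to a destination. The current $x_e$ is the probability of using road $e$. The average commute time is

$$C(\mathbf x)=\sum_{\rm slow}x_e+\sum_{\rm fast}x_e^2 .$$

As in Ref. [1], drivers perceive the cost $(1-\frac\alpha2)+\frac\alpha2x_e$ on a slow road and $\frac\alpha2+(1-\frac\alpha2)x_e$ on a fast one. The equilibrium $\mathbf x_\alpha$ minimizes the sum $F_\alpha$ of the integrals of these costs, and $P_I=C(\mathbf x_\alpha)/C(\mathbf x_0)$.

For $0<\alpha<1$, put

$$r=\frac{2-\alpha}{\alpha},\qquad S=\sum_{\rm slow}x_e,\qquad T_r=\sum_{\rm fast}x_e+rS,\qquad Q=\sum_ex_e^2 .$$

We call $T_r$ the *perceived length*, for single paths as well as flows. The equilibrium minimizes

$$\Phi=\frac2\alpha F_\alpha=T_r+\frac r2\sum_{\rm fast}x_e^2+\frac12\sum_{\rm slow}x_e^2 .\tag{1}$$

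Note that $S\le C\le S+Q$, and that $\alpha>2/3$ means $r<2$.

### B. The network

We use the sequential version of the BA model [9]. Node $2$ sends $m$ roads to node $1$. Each later node $v\le N$ sends $m$ numbered roads, one at a time, to earlier nodes chosen in proportion to their current degrees. Roads can be traveled in either direction. Each is independently fast with probability $p$ and slow with probability $q=1-p$. The origin $o$ and destination $d$ are distinct and uniformly random.

We write

$$L=\ln N,\qquad s_u=\ln\frac Nu,\qquad \kappa=\Big(\ln\frac{m+1}{m-1}\Big)^{-1},$$

and call $s_u$ the *age* of node $u$.

### C. Significance of the level 2/3

The following picture motivates our definitions but is not used in the proofs. Paths through nodes of age at most $\Lambda$ multiply by about $\kappa\Lambda$ at each step. Their growth rate $g=g_r(\Lambda)$ per unit of perceived length should therefore solve

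$$\kappa\Lambda\,(pe^{-g}+qe^{-rg})=1 .\tag{2}$$

The share of slow steps is $\rho=q\kappa\Lambda e^{-rg}$, which is of order $\Lambda^{1-r}$. Along a short route, $\Lambda$ rises to about $L$ and falls again. The total number of slow steps then diverges as a power of $L$ when $r<2$, and stays bounded when $r>2$.

We take Eq. (2) as the definition of $g$. All values of $r$ below lie in a fixed compact interval $I\subset(1,\infty)$. Unless we say otherwise, constants in $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on $m,p,I$. We fix a large constant $\Lambda_0$ of the same kind. For $\Lambda\ge\Lambda_0$, Eq. (2) gives $g=\ln\Lambda+O(1)$ and

$$\rho=\frac qp(p\kappa\Lambda)^{1-r}(1-\rho)^r,\qquad \partial_\Lambda g=\frac1{\Lambda[1+(r-1)\rho]},\qquad \partial_r\frac1g=\frac{\rho}{g[1+(r-1)\rho]} .\tag{3}$$

Finally, define

$$\theta_r(s)=\int_{\Lambda_0}^{\max(s,\Lambda_0)}\Big(1+\frac1\Lambda\Big)\frac{d\Lambda}{2g_r(\Lambda)},\qquad \tau(r)=2\theta_r(L)\sim\frac L{\ln L}.$$

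## III. Results

**Theorem.** *In the model of Sec. II, fix $m\ge2$, $0<p<1$ and $0<\alpha<1$, and let $N\to\infty$. The informed commute time $C(\mathbf x_0)$ and its reciprocal are bounded in probability. Moreover:*

1. *If $\alpha>2/3$, then, in probability,*
$$C(\mathbf x_\alpha)=(1+o(1))\,\frac{1-p}{p}\,\frac{(p\kappa)^{2-2/\alpha}}{3-2/\alpha}\,\frac{(\ln N)^{3-2/\alpha}}{\ln\ln N}.$$
*Hence $P_I$ diverges at this same order.*

2. *If $\alpha<2/3$, then $P_I$ is bounded in probability, and for every $\varepsilon>0$,*
$$\liminf_{N\to\infty}\ \mathbb P\Big(P_I\le1-\frac\alpha2\Big(1-\frac\alpha2\Big)+\varepsilon\Big)>0 .\tag{4}$$

3. *If $\alpha=2/3$, then $P_I/\ln\ln N$ is bounded in probability.*

The proof rests on two matching estimates, which we need conditionally on a small piece of the network.

A *seed* $H$ is a set of marked nodes together with specified roads between them, with each node receiving at most one of these roads. The number and ages of the marked nodes stay bounded as $N\to\infty$. We write $\mathbb P_H$ for the law conditioned on the presence of these roads. A path *avoids* $H$ if it has no road in $H$ and no marked interior node.

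Fix an integer $\nu\ge\max(12,3\max I)$, and let $U=\lceil L^\nu\rceil$. The old node $U$ will serve as a meeting point. Both propositions hold for all large $N$, uniformly in $r\in I$ and over seeds with given bounds on size and age. Their constants do not depend on those bounds.

**Proposition 1 (short routes are congested).** *For every $\varepsilon>0$ there is a constant $K_\varepsilon$ with the following property. Let $v\ne v'$ be marked, and put $D=\tau(r)-\theta_r(s_v)-\theta_r(s_{v'})$. With $\mathbb P_H$-probability at least $1-\varepsilon$,*

$$\sum_\pi\xi_\pi\,e^{[D-T_r(\pi)]/20}\le K_\varepsilon\big(1+\sqrt{Q(\xi)}\big)$$

*for all masses $\xi_\pi\ge0$, of total at most one, on paths from $v$ to $v'$ that avoid $H$.*

**Proposition 2 (a matching flow exists).** *For every $\varepsilon>0$ there is an age $s_*$ with the following property. Let $v$ be marked, with $s_v\ge s_*$. With $\mathbb P_H$-probability at least $1-\varepsilon$, there is a flow from $v$ to $U$ that avoids $H$ and has*

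$$Q\le\varepsilon,\qquad T_r\le\theta_r(L)-\theta_r(s_v)+O(1).$$

*The $O(1)$ term does not depend on $\varepsilon$.*

We derive the theorem in Secs. IV and V, and prove the propositions in the appendices.

## IV. What does too much ignorance cost?

Fix $\varepsilon>0$. In this section, $K$ denotes constants that may depend on $\varepsilon$, and each estimate fails with probability $O(\varepsilon)$.

Starting at $o$, follow the first road sent by each node until the age is at least $s_*$. By Lemma 1(a) of Appendix A, each increase in age exceeds $a$ with conditional probability $e^{-a/2}+o(1)$. The length and final age of this chain are therefore bounded in probability. We use the chain as a seed and apply Proposition 2 to its last node.

Do the same from $d$. Join the two flows at $U$ and erase loops, which can only lower currents. Comparing the equilibrium with this flow gives

$$T_r(\mathbf x_\alpha)+\tfrac12Q(\mathbf x_\alpha)\le\Phi(\mathbf x_\alpha)\le\tau(r)+K .\tag{5}$$

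Next apply Proposition 1 to the seed $\{o,d\}$ with no roads, at any chosen $r'\in I$. Jensen's inequality gives

$$T_{r'}(\mathbf x_\alpha)\ge\tau(r')-K\big(1+\sqrt{Q(\mathbf x_\alpha)}\big).\tag{6}$$

Taking $r'=r$ shows that $Q(\mathbf x_\alpha)\le K$. Since $T_{r'}-T_r=(r'-r)S$, it follows that

$$(r'-r)\,S(\mathbf x_\alpha)\ge\tau(r')-\tau(r)-K .\tag{7}$$

This bounds $S$ from below when $r'>r$, and from above when $r'<r$. Also, $|C-S|\le K$.

**The case $r<2$.** By Eq. (3), uniformly on compact subsets of $(1,2)$,

$$\tau'(r)\sim\frac qp(p\kappa)^{1-r}\int_{\Lambda_0}^L\frac{\Lambda^{1-r}}{\ln\Lambda}\,d\Lambda\sim\frac qp(p\kappa)^{1-r}\frac{L^{2-r}}{(2-r)\ln L}.$$

Use Eq. (7) with $r'=r\pm(\ln L)^{-2}$. Over this range $\tau'$ changes by a factor $1+o(1)$, and the error $K(\ln L)^2$ is negligible. Thus $C(\mathbf x_\alpha)=(1+o(1))\tau'(r)$. This is the formula in part 1, because $2-r=3-2/\alpha$.

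**The case $r>2$.** Fix $r'\in(2,r)$. Now $\Lambda^{1-r'}$ is integrable, so Eq. (3) gives

$$\sup_s|\theta_r(s)-\theta_{r'}(s)|<\infty .\tag{8}$$

By Eq. (7), $C(\mathbf x_\alpha)$ is bounded in probability.

**The case $r=2$.** Take $r'=2-1/\ln L$. Then $\tau(2)-\tau(r')\lesssim\ln\ln L/\ln L$, and Eq. (7) gives $C(\mathbf x_\alpha)\le K\ln L$.

**Informed drivers.** Since $F_0\le C\le2F_0$, we have $C(\mathbf x_0)\le2C(\mathbf x_{1/2})$, which is bounded in probability. In the other direction, $C(\mathbf x_0)\ge Q(\mathbf x_0)\ge1/\deg(o)$, and the mean degree is at most $2m$.

This proves the whole theorem except Eq. (4).

The same estimates show that the traffic does not reduce to a few paths. Proposition 1, applied to a single path, shows that every route has $\gtrsim L/\ln L$ roads. If route $\pi$ has $|\pi|$ roads and carries mass $\xi_\pi$, then $\sum_\pi|\pi|\xi_\pi^2\le Q\le K$. By Cauchy–Schwarz, any $o(\ln N/\ln\ln N)$ routes together carry a vanishing fraction of the traffic.

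## V. The benefit of ignorance below 2/3

We prove Eq. (4) by finding a long copy of Pigou's example at the origin. Fix $2<r'<r$ and a large integer $n$. An age $s_0$ will be chosen large in terms of $n$. In this section, $O(1)$ terms may depend on $r$ and $r'$, but not on $n$ or $s_0$.

### A. The configuration

For $i=1,2$, let branch $i$ start with road $i$ of $o$ and continue along the first road of each subsequent node, for $n$ roads in total. Require the branches to share only $o$ and to miss $d$. Call their two endpoints and $d$ the *hubs*, and require the hubs to have ages in $[s_0,s_0+1]$. Call the other branch nodes *inner*, and require them to have ages at most $1$.

Each such configuration is a seed $H$, and different configurations are disjoint events. Summing Lemma 1 over them shows that their total probability stays bounded away from zero. Condition on one of them.

Let $\mathcal B$ be the set of roads on paths that start at an inner node, avoid $H$, and have at most $n$ roads. With probability at least $1/2$, all of the following hold:

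- We have $|\mathcal B|\le n'$, where $n'$ depends on $n$ but not on $s_0$. This is shown at the end of Appendix B.
- Each hub has a flow as in Proposition 2, with $Q\le1/n'$.
- Proposition 1 holds at $r'$ for every pair of marked nodes. Its constant is $O(1)$ for the three pairs of hubs. For the other pairs it depends on $n$ but not on $s_0$.

Now make branch 1 fast, and make branch 2 and $\mathcal B$ slow. Given the graph, the result is distributed as the original types conditioned on an event of probability at least $\min(p,q)^{n'+2n}$. It therefore suffices to bound $P_I$ in this modified network. The conclusion of Proposition 1 still holds, since no path avoiding $H$ has become shorter.

### B. Comparing the two equilibria

Every route contains a first piece that joins two marked nodes and avoids $H$. For large $N$, this piece has more than $n$ roads, by Proposition 1.

A route that does not begin with all of branch 1 therefore contains $n$ slow roads, either in branch 2 or in $\mathcal B$. If informed drivers use such a route, their common commute time is at least $n$. Otherwise they all use branch 1, which then takes time $n$. In both cases,

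$$C(\mathbf x_0)\ge n .\tag{9}$$

For ignorant drivers, define

$$\varphi(y)=y+\tfrac r2y^2+r(1-y)+\tfrac12(1-y)^2 .$$

This function is smallest at $y_*=1-\alpha/2$. Put $D_*=\tau(r')-2\theta_{r'}(s_0)$. Send $y_*$ along branch 1 and the rest along branch 2, and continue to $d$ through $U$ using the three hub flows. Changing the types in $\mathcal B$ has added at most $r\sqrt{|\mathcal B|Q}\le r$ to the perceived length of each hub flow. By Eq. (8),

$$\Phi(\mathbf x_\alpha)\le n\varphi(y_*)+D_*+O(1).\tag{10}$$

In the equilibrium, let $y_i$ be the mass of routes that begin with all of branch $i$, and let $y_0=1-y_1-y_2$. Write $T'_{r'},S',Q'$ for sums restricted to roads outside $H$.

The routes counted by $y_0$ have first pieces that start at inner nodes. For any pair containing an inner node, the quantity $D$ of Proposition 1 is at least $D_*+\theta_{r'}(s_0)-O(1)$. For pairs of hubs it is $D_*+O(1)$.

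Assign each route a number $W$: the value of $T_{r'}$ on its first piece, reduced by $(r+2)n$ if that piece starts at an inner node. Sum Proposition 1 over all pairs. If $s_0$ is large enough in terms of $n$, the mean of $e^{(D_*-W)/20}$ is $O(1+\sqrt{Q'})$. Jensen's inequality gives

$$T'_{r'}\ge D_*+(r+2)ny_0-O(1+\sqrt{Q'}).$$

Let $Z=\sum_{i=1}^2\sum_{e\in\text{branch }i}(x_e-y_i)$, a sum of nonnegative terms. The roads of $H$ contribute at least $n\varphi(y_1)-(r+1)ny_0+Z$ to $\Phi$. Hence

$$\Phi(\mathbf x_\alpha)\ge n\varphi(y_1)+D_*+Z+(r-r')S'+\tfrac14Q'-O(1).$$

Comparison with Eq. (10) shows that $n(y_1-y_*)^2$, $Z$, $S'$ and $Q'$ are all $O(1)$. Therefore

$$C(\mathbf x_\alpha)\le n(y_1^2+1-y_1)+2Z+S'+Q'=n\Big[1-\frac\alpha2\Big(1-\frac\alpha2\Big)\Big]+O(\sqrt n).$$

For large $n$, this and Eq. (9) give Eq. (4). ∎

## VI. Summary and Discussion

For traffic between random nodes of a BA network, $2/3$ is the exact limit of useful ignorance. Below it, ignorance retains a positive chance of helping, and its harm is bounded in probability. For $2/3<\alpha<1$, the chance of helping tends to zero and the price diverges. The threshold and the exponent $3-2/\alpha$ depend on neither $m\ge2$ nor $0<p<1$.

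We have not shown that ignorance below $2/3$ helps *most* origin–destination pairs, and the probability obtained in Sec. V is very small. We also have not decided whether $P_I$ is bounded at $\alpha=2/3$. Finally, the divergence is slower than $\ln N$, so the transition may be hard to see in simulations.

## Appendix A: Counting paths

### 1. Probabilities of small subgraphs

We use Theorem 2.1 of Berger, Borgs, Chayes and Saberi [9]. Let $\psi_1=1$, and let $\psi_j\sim{\rm Beta}(m,(2j-3)m)$ be independent for $j\ge2$. The BA network can be generated so that, given these variables, its roads are independent, and a road sent by $v$ is received by $u<v$ with probability $\psi_u\prod_{u<j<v}(1-\psi_j)$.

The next lemma is a version of a formula of Bollobás and Riordan [10]; see also Ref. [7].

**Lemma 1.** *Specify the receivers of $k=O(L)$ distinct numbered roads, with all endpoints at least $U$. Let $a_u$ of them be received by $u$, and put $\mu(a)=\prod_{i=0}^{a-1}(1+i/m)$. The probability that all are present is*

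$$(1+O(k^2/U))\prod_u\mu(a_u)\prod_{\text{roads }uv}\frac1{2\sqrt{uv}} .$$

*(a) Requiring one further road of $v$ to end in $[1,V]$, where $U\le V<v$, multiplies this by $(1+o(1))\sqrt{V/v}$.*

*(b) Conditioning on bounded values of $\chi_u=2u\psi_u$ at two nodes $u\ge U$ replaces $\mu(a_u)$ by $\chi_u^{a_u}$ at those nodes.*

*Proof.* Let $c_j$ count the specified roads $uv$ with $u<j<v$. The probability is $\prod_j\mathbb E[\psi_j^{a_j}(1-\psi_j)^{c_j}]$. With $(x)_a$ denoting the rising factorial,

$$\begin{aligned}\mathbb E[\psi_j^a(1-\psi_j)^c]&=\frac{(m)_a}{((2j-2)m+c)_a}\prod_{i=0}^{c-1}\Big(1-\frac m{(2j-2)m+i}\Big)\\&=\frac{\mu(a)}{(2j)^a}\exp\Big[-\frac c{2j}+O\Big(\frac{ak}j+\frac{ck}{j^2}\Big)\Big].\end{aligned}$$

Multiply over $j$, using $\sum_{u<j<v}1/j=\ln(v/u)+O(1/U)$. The event in (a) inserts the factor $\prod_{V<j<v}(1-\psi_j)$ into the same calculation. For (b), both $(1-\psi_u)^{c_u}$ and $e^{-c_u/(2u)}$ are $1+O(k/U)$. ∎

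A *walk* is a sequence of nodes, with repeats allowed, and a type for each step. Its *state* $z=(u,\sigma,t)$ records the current node, a direction and a clock. The direction is $\uparrow$ if the last step went to an older node. It is $\downarrow$ otherwise, including at the start. A fast step advances the clock by $c=1$ and a slow step by $c=r$.

With $p_1=p$ and $p_r=q$, give a step the weight

$$w(z,z')=\frac{p_cM_{\sigma\sigma'}}{2\sqrt{uu'}},\qquad M_{\uparrow\uparrow}=M_{\downarrow\downarrow}=m,\quad M_{\uparrow\downarrow}=m+1,\quad M_{\downarrow\uparrow}=m-1 .$$

The factor $m$ counts the possible numbers of a road. It becomes $m-1$ when the node has already sent a road of the path. It becomes $m\mu(2)=m+1$ when the node receives two.

The weight $w$ of a walk is the product of its step weights. By Lemma 1, the expected number of paths that avoid $H$ and realize a given walk is $\lesssim w$. This applies to walks of $O(L)$ steps through nodes at least $U$.

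### 2. A moving bound on age

Following the truncated path counting of Ref. [11], we allow older nodes as the clock advances. For $b\in\{0,2\}$ and $\Lambda(0)\ge\Lambda_0$, let

$$\frac{d\Lambda}{dt}=2G(\Lambda),\qquad G=g-\frac{g-2b}{\Lambda}.$$

A state is *admissible* if $s_u\le\Lambda(t)$. Let $t_*$ be the time at which $\Lambda$ reaches $\Lambda_*=L-3\ln U$. Since $1/G=(1+1/\Lambda)/g+O(1/(\Lambda g^2))$, and the error is integrable,

$$t_*=\theta_r(L)-\theta_r(\Lambda(0))+O(1).\tag{11}$$

Admissible states with $t\le t_*+r$ have $u\ge U^3L^{-3r}\ge U^2$.

Put $\beta=1/(2\kappa)$, so that $\tanh\beta=1/m$. For $0\le y\le1$, define

$$f_\uparrow=m\cosh\beta y-\sinh\beta y,\qquad f_\downarrow=(m-1)\cosh\beta y,\qquad \phi^\eta=\big(1-\tfrac12\eta\beta^2y^2\big)f-\eta yf' .$$

Both components of $\phi^\eta$ are $\asymp1$ for small $\eta$. On admissible states, set

$$h(z)=\frac{g^b}\Lambda\,e^{(s_u-\Lambda)/2}\,\phi^\eta_\sigma(s_u/\Lambda),\qquad \Lambda=\Lambda(t),\quad\eta=\frac{2g}\Lambda .$$

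**Lemma 2.** *There is a $\delta>0$ such that every admissible $z$ with $t\le t_*$ satisfies*

$$\sum_{z'\text{ admissible}}w(z,z')h(z')=\big(1+O(\Lambda^{-1-\delta})\big)h(z).$$

*Proof.* Define the operator

$$(\mathcal K\phi)_\sigma(y)=\tfrac12M_{\sigma\uparrow}\int_y^1\phi_\uparrow+\tfrac12M_{\sigma\downarrow}\int_0^y\phi_\downarrow .$$

We have $\phi^\eta=\beta^{-2}[(1-\frac12\eta\beta^2y^2)f']'$ and $f_\uparrow'(1)=f_\downarrow'(0)=0$. Direct integration gives $\mathcal K\phi^\eta=\kappa(1-\frac12\eta\beta^2y^2)f$. Consequently,

$$(\mathcal K\phi^\eta)\big((1-\eta)y\big)=\kappa\phi^\eta(y)+O(\eta^2).\tag{12}$$

Let $y=s_u/\Lambda$, and let a subscript $c$ on $\Lambda,g,\eta$ denote evaluation at time $t+c$. Use $e^{s_{u'}/2}/\sqrt{uu'}=e^{s_u/2}/u'$, and replace the sum over $u'$ by an integral over age. Steps of duration $c$ contribute $h(z)$ times

$$p_c\Lambda\Big(\frac{g_c}g\Big)^be^{-(\Lambda_c-\Lambda)/2}\,\frac{(\mathcal K\phi^{\eta_c})_\sigma(y\Lambda/\Lambda_c)+O(1/U)}{\phi^\eta_\sigma(y)} .\tag{13}$$

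Choose $0<\delta<\min(1,\min I-1)$. By Eq. (3), both $\partial_\Lambda g$ and $\partial_\Lambda G$ equal $1/\Lambda+O(\Lambda^{-r}+g/\Lambda^2)$. Up to errors $O(\Lambda^{-1-\delta})$, we therefore have

$$\frac{\Lambda_1-\Lambda}2=G+\frac g\Lambda=g+\frac{2b}\Lambda,\qquad\frac{g_1}g=1+\frac2\Lambda,\qquad\frac\Lambda{\Lambda_1}=1-\eta,\qquad\eta_1=\eta .$$

By Eq. (12), expression (13) for $c=1$ equals $p\kappa\Lambda e^{-g}=1-\rho$, up to the same error. For $c=r$ it equals $\rho(1+O(\eta))$. Since $\rho\eta=O(\Lambda^{-1-\delta})$, the lemma follows. ∎

Each step raises $\Lambda$ by at least one, so the errors in Lemma 2 are summable. Iterating it over admissible walks from $z$ gives

$$\sum_{j\text{-step walks}}w\,h(\text{end})\lesssim h(z),\qquad\sum_{\text{stopped walks}}w\,h(\text{end})\asymp h(z).\tag{14}$$

In both sums, no step is taken once the clock exceeds $t_*$. In the second sum, walks continue until that happens.

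## Appendix B: Proof of Proposition 1

Take $b=2$. For each integer $A\in[\Lambda_0,L/2]$, start at $v$ with $\Lambda(0)=s_v+A$, and write $t_v$ for $t_*$. The initial value of $h$ is $\lesssim e^{-A/2}$.

An *exit path* is a path from $v$ that avoids $H$, is admissible up to its penultimate node, reaches that node at a time $t\le t_v$, and then moves to a node of age greater than $\Lambda(t+1)$. Its last road is sent by the penultimate node $u$. By Lemma 1(a), that road contributes a factor

$$\lesssim e^{[s_u-\Lambda(t+1)]/2}\lesssim\Lambda^{-1}e^{(s_u-\Lambda)/2}\lesssim h/g^2 .$$

After $j$ steps, $g\gtrsim\ln(j+2)$. Let $Y_A$ be the sum of $1/|\pi|$ over exit paths from $v$ and the analogous exit paths from $v'$. By Eq. (14),

$$\mathbb E_HY_A\lesssim e^{-A/2}\sum_{j\ge0}\frac1{(j+1)\ln^2(j+2)}\lesssim e^{-A/2}.\tag{15}$$

Apply Markov's inequality to $\sum_Ae^{A/4}Y_A$. With probability at least $1-\varepsilon/2$, we have $Y_A\lesssim e^{-A/4}/\varepsilon$ for all $A$.

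Now consider a path from $v$ to $v'$ that avoids $H$, has $T_r\le t_v+t_{v'}$, and begins with an exit path at neither end. Cut it at the last node $u\ne v'$ reached by time $t_v$. It consists of an admissible path from $v$ to $u$, a road $uu'$, and an admissible path from $v'$ to $u'$.

The middle road has weight $\lesssim e^{(s_u+s_{u'})/2}/N$. On either side, $e^{s/2}\lesssim Le^{\Lambda_*/2}h$, and there are at most $L$ possible numbers of steps. By Eq. (14), the expected number of such paths is $\lesssim L^4e^{\Lambda_*}/N=L^4/U^3$. With probability $1-o(1)$, there are none for any $A$.

By Eq. (11), $t_v+t_{v'}\ge D-2A-K_0$ for a constant $K_0$. Thus every path with $T_r\le D-2A-K_0$ contains an exit path. Assign its mass to one of these, and let $\zeta_\pi$ be the total assigned to exit path $\pi$. Since $x_e\ge\sum_{\pi\ni e}\zeta_\pi$, we have $Q\ge\sum_\pi|\pi|\zeta_\pi^2$. Cauchy–Schwarz now gives

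$$\sum_{\pi:\,T_r(\pi)\le D-2A-K_0}\xi_\pi\le\sqrt{QY_A}\lesssim e^{-A/8}\sqrt{Q/\varepsilon}.$$

For $A>L/2$ the left side vanishes, because $D=o(L)$. Summing this tail bound against $e^{A/10}$ proves the proposition. ∎

We also need the bound on $|\mathcal B|$ used in Sec. V. By Eq. (15), we can choose $A$, in terms of $n$, so that with probability at least $0.95$ no inner node has an exit path of at most $n$ roads. All paths defining $\mathcal B$ are then admissible. On their states, $h$ is bounded below in terms of $n$ and $A$, so Eq. (14) bounds their expected number. Markov's inequality gives $|\mathcal B|\le n'$ with probability at least $0.9$, with $n'$ independent of $s_0$.

## Appendix C: Proof of Proposition 2

We spread the traffic over many short paths and control $Q$ by counting pairs of paths. This way of constructing flows is familiar from percolation theory [12].

Condition on $\chi_v$ and $\chi_U$. Under $\mathbb P_H$, each is asymptotically a Gamma variable of shape $m$ or $m+1$, divided by $m$. With probability at least $1-\varepsilon/2$, both lie in a compact subinterval of $(0,\infty)$ determined by $\varepsilon$. Constants in the moment estimates below may depend on this interval, but not on $A$ or $s_v$.

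### 1. Candidate paths

Take $b=0$ and $\Lambda(0)=s_v-A$, where $A$ is large. Choose $s_*$ so large that $g(\Lambda(0))\ge A$. Put $J=2\nu+1$. A *candidate* is a walk made of the following parts:

1. A fast step from $v$ to an admissible state $z_0$, at which the clock is set to zero.
2. Admissible states $z_1,\dots,z_k$, ending when the clock first exceeds $t_*$, at time $t_k$.
3. Another $J$ fast steps through nodes at least $U^3$, followed by a fast step to $U$.

By Eq. (11), every candidate has the perceived length required in the proposition. It has fewer than $L$ steps, and all its interior nodes are at least $U^2$.

Multiply the weight of a candidate by $\omega=e^{-[\Lambda(t_k)-\Lambda_*]/2}\le1$. For any initial part of a candidate, let $\Gamma$ be the total weight of its completions, including $\omega$.

Summing over part 3 gives $\Gamma\asymp\omega L^J/\sqrt{uU}\asymp L^2h(z_k)$ at $z_k$, where $u$ is the node of $z_k$. At every later node it gives $\Gamma\lesssim L^{J-1}/U^2\lesssim1$. By Eq. (14),

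$$\Gamma(z_j)\asymp L^2h(z_j)\quad(0\le j\le k).\tag{16}$$

For the first step, $\sum_{z_0}w\,h(z_0)\asymp e^{A/2}$. The total weight of all candidates is therefore $\Gamma_*\asymp L^2e^{A/2}$.

We will use a substitution bound. Apart from the factors $M$, an interior node $u$ contributes $1/u$ to the weight. Changing that node alters at most three factors $M$, each by a ratio of at most three. Any node of age at most $\Lambda(0)$ is allowed in any interior position, and these nodes have $\sum1/u\ge\Lambda(0)/2$. Hence, with everything else fixed, putting a prescribed node $u$ in one position retains at most a fraction

$$\frac{54}{\Lambda(0)\,u}\tag{17}$$

of the weight summed over that position. In particular, candidates that repeat a node or have a marked interior node carry a fraction $O(L^2/U^2)$ of $\Gamma_*$.

Let $X$ be the sum of $\omega$ over paths in the network that realize candidates and avoid $H$. Let $X_e$ be the part coming from paths through road $e$. By Lemma 1(b),

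$$\mathbb EX=(1+o(1))\chi_v\chi_U\Gamma_* .$$

When $X>0$, the currents $x_e=X_e/X$ form a flow.

### 2. Pairs of paths

Condition on the presence of one such path $\pi$. Any other path $\pi'$ follows $\pi$ for an initial segment, possibly empty, and then branches off. Let $\Gamma$ be the completion weight at the branching point.

First suppose that $\pi'$ does not meet $\pi$ again before $U$. By Lemma 1, the expected sum of $\omega(\pi')$ over such paths is $\lesssim\Gamma$. If the branching point is $v$, it is at most $(1+o(1))\mathbb EX$. Indeed, the two paths then share only $v$ and $U$, these nodes only receive their roads, and $\chi_v,\chi_U$ are fixed.

Now suppose that $\pi'$ does meet $\pi$ again. Split their later common nodes into maximal runs joined by common roads, omitting a run that consists of $U$ alone. Conditioning on $\pi$ multiplies the weight of $\pi'$ by at most $\sqrt{uu'}$ for each common road $uu'$, and by a bounded factor for each common node. Equation (17) supplies a factor $1/u$ for each later common interior node. It also cancels their bounded factors, since $\Lambda(0)$ is large.

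A run with interior endpoints $u,u'$ therefore contributes at most $1/\sqrt{uu'}\le U^{-2}$. A run from $u$ to $U$ contributes at most $\sqrt{U/u}\le U^{-1/2}$. Each run is specified by its position in both paths, its length and its direction, for at most $2L^3$ choices. Paths that meet $\pi$ again thus contribute

$$\lesssim\Gamma\sum_{i\ge1}(2L^3U^{-1/2})^i\lesssim L^{-3}\Gamma .$$

Let $\Sigma$ be the expected sum of $\omega(\pi)\omega(\pi')\max(1,|\pi\cap\pi'|)$ over pairs with a common interior node, where $|\pi\cap\pi'|$ counts common roads. We have

$$\operatorname{Var}X\le\Sigma+o(\Gamma_*^2),\qquad\mathbb E\sum_eX_e^2\le\Sigma .$$

Put $R_j=\sum w\,h(z_j)^2$, summed over initial parts from $v$ to $z_j$. Sorting pairs by their branching point and using Eq. (16), we obtain

$$\Sigma\lesssim L\Gamma_*+L^{-2}\Gamma_*^2+L^4\sum_{j\ge0}(j+1)R_j .\tag{18}$$

The first term covers identical paths and branching after $z_k$. The second covers branching at $v$, and the third covers branching at $z_j$.

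It remains to bound $R_j$. The estimate $\sum_{u:\,s_u\le\Lambda}e^{s_u/2}/u\lesssim e^{\Lambda/2}$ gives $R_0\lesssim e^{A/2}$, as well as

$$\sum_{z'}w(z,z')h(z')^2\lesssim\Lambda^{-2}e^{[s_u-\Lambda(t+1)]/2}\lesssim\Lambda^{-2}h(z).$$

By Eq. (14), $R_{j+1}\lesssim e^{A/2}/\Lambda(j)^2$. Since $d\Lambda/dt\ge\ln\Lambda$, we have $\Lambda(j)\gtrsim(j+2)\ln(j+2)$. The sum in Eq. (18) is therefore $\lesssim e^{A/2}$, and

$$\Sigma\lesssim\big(e^{-A/2}+o(1)\big)\Gamma_*^2 .$$

Choose $A$ large in terms of $\varepsilon$. By Chebyshev's and Markov's inequalities, $X\ge\frac12\mathbb EX$ and $\sum_eX_e^2\le\varepsilon X^2$ with conditional probability at least $1-\varepsilon/2$. The flow $x_e=X_e/X$ then has $Q\le\varepsilon$. ∎
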